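# Traffic Engineering with Migration in Directed Networks: Polylogarithmic Guarantees for Convex Costs and Two-Way Traffic

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An operator who can relocate traffic end-points must choose a placement and a routing together. We give a randomized polynomial-time algorithm for this problem on arbitrary *directed* networks, with arbitrary convex costs on *links and routers*. We assume that traffic is splittable, symmetric, and given by polynomially bounded integers. If some placement carries all traffic at cost $C$, the algorithm finds one that carries an inverse-polylogarithmic fraction of every demand at cost at most $C$. Budgets on router ports or migrations are exceeded by at most a polylogarithmic factor. In undirected networks, symmetry is not needed. In directed networks it cannot be dropped unless P = NP. In contrast, under the Exponential Time Hypothesis, maximizing throughput is hard to approximate within an almost-polynomial factor, even in undirected networks.

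## 1. INTRODUCTION

Virtual machines can be moved between servers, and customer links can be moved between routers. The paper [1] turned this freedom into an optimization problem, *traffic engineering (TE) with migration*. Each user is attached at one of its permitted locations, and the resulting traffic is routed. Two objectives were proposed: total link usage (TLU), a sum of convex link costs, and the sum of throughputs (SoT).

The experiments in [1] show that migration lets a network carry more traffic at the same TLU. Its theorems, however, concern SoT, and their guarantees decay with the number of permitted locations. TLU algorithms, router limitations and migration costs were left open. This raises three questions:

- Can TLU be approximated for every topology and every choice of permitted locations?
- Does this survive one-way links and routers of limited forwarding capacity?
- Which of the two objectives is the tractable one?

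For two-way traffic, we answer the first two positively (Theorem 4.1). Our measure is the one used in the experiments of [1]: how much traffic can be carried at a given cost. We lose a polylogarithmic factor in this measure, whatever the convex costs and however many locations are permitted. Demands must be splittable and polynomially bounded, and placement budgets are relaxed by the same factor. For the third question, we show that SoT admits no comparable guarantee under the Exponential Time Hypothesis (ETH).

The closest published guarantees we know need a restricted traffic pattern, such as a shallow tree or a clique [3], or running time exponential in a width parameter of that pattern [20]. The usual remedy in undirected routing is to replace the network by a tree. That remedy is unavailable here, because directions or router capacities force a polynomial loss on every oblivious routing scheme [14]. We instead use a tree only to organize placement decisions, and let a linear program choose the routes.

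**Organization.** Section 2 gives the model, and Section 3 the hardness results. Section 4 states the main theorem and outlines the algorithm. Sections 5–7 prove it. Section 8 discusses related work, and Section 9 concludes.

## 2. TE WITH MIGRATION

### 2.1 The Model

The network is a directed multigraph $G=(V,E)$. Each user $u\in U$ has a list $L_u\subseteq V$, and a *placement* chooses $\pi(u)\in L_u$. User $u$ sends an integer amount $d_{uv}\ge 0$ to user $v$. A *routing* sends this amount from $\pi(u)$ to $\pi(v)$, possibly over several paths. Traffic is *symmetric* if $d_{uv}=d_{vu}$ for all pairs. The two directions may use unrelated paths.

Each arc has a convex nondecreasing cost $\phi_e:[0,\infty)\to[0,\infty]$ with $\phi_e(0)=0$, which can be evaluated in polynomial time. The TLU of a routing with arc loads $f_e$ is $\sum_e\phi_e(f_e)$. For SoT, links have capacities, demands may be served partially, and the delivered total is maximized.

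For TLU we also allow *placement constraints*
$$\sum_{u} a_r(u,\pi(u))\le 1,\qquad a_r\ge 0 .$$

Let $N$ be the sum of $|V|$, $|E|$, $|U|$, the number of these constraints, and the total demand. We assume $N$ exceeds a suitable constant. The notation $\tilde O(\cdot)$ hides factors $(\log N)^{O(1)}$.

### 2.2 Practical Considerations

**Router limitations.** Replace a router by an arc from an entry node to an exit node, and give this arc the router's cost function. Each user permitted at the router gets a private node, with free arcs to the entry and from the exit. Port limits are placement constraints.

**Cost of migration.** A migration budget is one more placement constraint.

**Undirected networks.** Replace a link $ab$ by free arcs $a\to p$, $b\to p$, $q\to a$, $q\to b$, and an arc $p\to q$ bearing the link's cost. Every route can be reversed. We may therefore send $d_{uv}+d_{vu}$ in both directions and halve the argument of every cost function. So arbitrary traffic in an undirected network reduces to symmetric traffic, losing a factor of two in volume.

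## 3. LIMITS OF APPROXIMATION

**THEOREM 3.1.** *In directed networks with asymmetric traffic, it is NP-hard to decide whether any placement admits a routing, even when all arcs are free.*

PROOF. We reduce from 3-coloring. Each vertex is a user with three private nodes, one per color. Each edge is a user with six private nodes, one per proper coloring of its ends. Add an arc from a vertex's node to every node of an incident edge that agrees with its color. Each vertex sends one unit to each incident edge. No path has two arcs, so a routable placement is exactly a proper coloring. □

**THEOREM 3.2.** *Under ETH, there is a constant $c$ such that no polynomial-time algorithm approximates SoT within a factor $N^{1/(\log\log N)^c}$. This holds even for 0/1 demands in a network of disjoint undirected links of equal capacity.*

PROOF. Manurangsi [17] proved the following under ETH, for some constant $c'$ and $\varepsilon=n^{-1/(\log\log n)^{c'}}$. Given an $n$-vertex graph and an integer $r$, no polynomial-time algorithm distinguishes the case that there is an $r$-clique from the case that every $r$-vertex subgraph has edge density at most $\varepsilon$. We may assume $r\ge4$.

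Try every coloring $\chi$ of the vertices with $r$ colors from a polynomial-size universal hash family. If there is an $r$-clique, some $\chi$ has fewer than $r/2$ colliding pairs in it, and so uses more than $r/2$ colors on it. Greedily choose $s_v\in\mathbb Z_L$, with $L=n^{O(1)}$, so that the differences $s_v-s_{v'}$ for $v\neq v'$ are nonzero and distinct.

Create a link of capacity $r^2$ for each $x\in\mathbb Z_L$, with a left and a right end. For each side, each color in use, and each $y\in\mathbb Z_L$, create a user. It may attach to its side of link $y-s_v$ for any vertex $v$ of its color; it then *plays* $v$. For every $x$ and every ordered adjacent pair $(v,v')$, create a unit demand from $(\text{left},\chi(v),x+s_v)$ to $(\text{right},\chi(v'),x+s_{v'})$. Since differences are distinct, these two users can meet only on link $x$, playing $v$ and $v'$.

Suppose a clique uses more than $r/2$ colors. Fix one clique vertex of each such color, and let all users of that color play it. Every link then delivers at least $r^2/8$.

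In the sparse case, there are at most $2rL$ users. So at most $\varepsilon^{1/3}L$ links have more than $s=2r\varepsilon^{-1/3}$ users, and each of them delivers at most $r^2$. By averaging, every set of at least $r$ vertices has density at most $\varepsilon$. Each remaining link therefore delivers at most $\varepsilon s^2=4\varepsilon^{1/3}r^2$. The total is at most $5\varepsilon^{1/3}r^2L$. The gap is $\varepsilon^{-1/3}/40$, and $N=n^{O(1)}$. □

## 4. AN ALGORITHM FOR TLU

**THEOREM 4.1.** *There are $\alpha=(\log N)^{O(1)}$ and a randomized algorithm, running in time polynomial in $N$ and the input length, with the following guarantee. Let the traffic be symmetric, and let $C>0$ be given. Suppose some placement satisfies the placement constraints and has a routing of TLU at most $C$. Then, with probability at least $1/2$, the algorithm outputs a placement $\pi(u)\in L_u$ and a routing of all traffic such that*
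$$\sum_e\phi_e(f_e/\alpha)\le C,\qquad \sum_u a_r(u,\pi(u))\le\alpha\quad\text{for every } r .$$

By Section 2.2, the theorem also covers router costs, and arbitrary traffic in undirected networks. Taking $\phi_e$ to be zero up to a capacity and infinite beyond it gives a polylogarithmic approximation for congestion. For the Fortz–Thorup cost [8] used in [1], whose slopes lie between 1 and 5000, the full traffic is carried at cost $O(\alpha C)$.

### 4.1 Algorithmic Framework

- **Step I: Replace costs by capacities and lengths** (Section 4.2).
- **Step II: Rank the arcs** by two numbers, and add virtual *hubs* through which traffic can be exchanged (Section 5).
- **Step III: Build two shallow structures:** a forest $R$ that summarizes the traffic, and a tree $T$ that organizes the hubs. Some near-optimal solution respects both (Section 6).
- **Step IV: Solve and round a linear program** that maps $R$ into $T$ (Section 7).

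A program conditioned on the locations of all ancestors in $R$ would have quasi-polynomial size. Ours records only $O(\log\log N)$ bits in each of $O(\log N/\log\log N)$ steps.

Throughout, $B=\lceil\log_2N\rceil$ and $k=\lceil c_0\log N/\log B\rceil$, where $c_0$ is a large constant. Thus $B^k\ge N^{c_0}$, while $(\log N)^{O(k)}=N^{O(1)}$.

A *trip* between nodes $a$ and $b$ is a closed walk through both. It may be trivial if $a=b$. A *connection* of value $x$ is a weighted collection of such trips with total weight $x$. Loads count repeated arcs with multiplicity. In linear programs, we represent a connection by two opposite flows of value $x$.

Connections of equal value between $a,b$ and between $b,c$ concatenate to a connection between $a,c$, and their loads add. Routing symmetric traffic means giving each pair of users a connection of value $d_{uv}$.

### 4.2 Capacities and Lengths

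For each arc $e$ and each power of two $x\in[1/(4N),N]$ with $\phi_e(x)\le C$, create a copy of $e$ with capacity $x$ and length $1+N^2\phi_e(x)/(Cx)$. From now on, $G$ denotes the network of copies, with capacities $c_e$ and lengths $\ell_e\in[1,1+4N^3]$.

The *usage* of a solution is a vector with:

- a coordinate $f_e/c_e$ for each arc;
- a coordinate $\sum_e\ell_ef_e/N^2$;
- the left-hand side of each placement constraint.

Bounds on usage apply to every coordinate.

**LEMMA 4.2.** *Under the hypothesis of Theorem 4.1, some solution in $G$ has usage at most 6. Conversely, a solution of usage at most $\Lambda$ yields the conclusion of that theorem with $\alpha=O(\Lambda\log N)$.*

PROOF. We may assume the original routing uses simple paths, so $f_e\le N$. Delete all paths that use an arc with $f_e<1/(2N)$. This removes at most $1/2$ unit in total, so scaling each demand's remaining paths by at most 2 restores it. Put the load of each remaining arc $e$ on the copy with $x\le f_e<2x$. Congestion is at most 4, and total length is at most
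$$\sum_e\big(2f_e+4N^2\phi_e(f_e)/C\big)\le6N^2 .$$

Conversely, let $s=O(\log N)$ bound the number of copies of an arc, and let the copies of $e$ carry $g_x\le\Lambda x$. By convexity and $\phi_e(0)=0$,
$$\phi_e\Big(\sum_x \frac{g_x}{\Lambda s}\Big)\le\frac1s\sum_x\frac{g_x\,\phi_e(x)}{\Lambda x}.$$
By the length bound, the right-hand sides sum to at most $C/s$. □

## 5. RANKING THE ARCS

We use the directed low-diameter decomposition of [5, Lemma 1.2]. Given an $n$-node digraph with nonnegative integer lengths $y$ and a bound $\Delta$, it removes a random set of arcs in polynomial time. Each arc is removed with probability $O(y_e\log^2n/\Delta+n^{-10})$. Any two nodes that remain strongly connected were at distance at most $\Delta$ in both directions.

In our application, every ratio $y_e/\Delta$ is at least $N^{-O(1)}$. Scaling and rounding lengths, and padding with isolated nodes, therefore gives probability $O(y_e\log^2N/\Delta)$ for rational lengths.

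### 5.1 One Length Scale

**LEMMA 5.1.** *Let $\omega$ be node weights, each zero or between $N^{-O(1)}$ and $N^{O(1)}$. Let $1\le\Delta\le N^{O(1)}$ and $1/N\le\varepsilon<1$. For some $\rho=O(\varepsilon^{-2}\log^3N)$, we can sample arc sets $P,S$ and a node set $Z$ in polynomial time such that:*

1. *$\mathbb E\,c(P)\le\varepsilon\,\omega(V)$ and $\omega(Z)\le\varepsilon\,\omega(V)$.*
2. *$\Pr[e\in S]\le\rho\,\ell_e/\Delta$ for every arc.*
3. *Consider any demand whose pairs avoid $Z$ and are strongly connected in $G-P-S$, and in which each node $v$ sends plus receives at most $\omega(v)$. It can be routed in $G$ with congestion $2\rho/\varepsilon$, on paths of length at most $2\Delta$.*

PROOF. Put $\beta=\rho/\varepsilon$. We process clusters $X$ recursively, starting with $V$ and stopping if $\omega(X)=0$.

For a cluster $X$, solve the following linear program. Each ordered pair $(u,v)\in X^2$, including $u=v$, gets a connection in $G[X]$ of value at most $w_{uv}=\omega(u)\omega(v)/\omega(X)$. Total congestion is at most $\beta$. A trip of length $\ell$ earns $1-\ell/\Delta$ per unit weight, and we maximize earnings.

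*Case 1: the optimum is at least $(1-\varepsilon/4)\omega(X)$.* The cluster is final. Discard trips longer than $\Delta$, and let $F_{uv}$ be the resulting values. Put $u$ in $Z$ if $\sum_vF_{uv}<3\omega(u)/4$. Then $\omega(Z\cap X)\le\varepsilon\,\omega(X)$.

For nodes $u,u'\in X\setminus Z$ of positive weight, the vectors $F_{uv}/\omega(u)$ and $F_{u'v}/\omega(u')$, indexed by $v$, each sum to at least $3/4$. Both are dominated by the probability vector $\omega(v)/\omega(X)$. Their coordinatewise minimum thus sums to at least $1/2$. Route from $u$ to $u'$ through intermediate nodes $v$ in proportion to this minimum. For a demand as in (3), each connection is used at most twice over.

*Case 2: the optimum is smaller.* Duality gives $y\ge0$ with
$$\beta\sum_e c_ey_e+\sum_{u,v}w_{uv}\max\{0,1-\mathrm{rt}(u,v)\}<(1-\varepsilon/4)\,\omega(X),$$
where $\mathrm{rt}$ is round-trip distance in $G[X]$ under the lengths $y_e+\ell_e/\Delta$.

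Decompose $G[X]$ under these lengths with diameter bound $\varepsilon/16$. Put each removed arc in $P$ with probability $y_e/(y_e+\ell_e/\Delta)$, and otherwise in $S$. Recurse on the remaining strongly connected components. Each component $X'$ has round-trip distances at most $\varepsilon/8$, so the dual inequality gives
$$\big(\omega(X')/\omega(X)\big)^2<\frac{1-\varepsilon/4}{1-\varepsilon/8}\le1-\varepsilon/8 .$$
The recursion therefore has depth $O(\varepsilon^{-1}\log N)$.

At each depth, an arc enters $S$ with probability $O(\varepsilon^{-1}\log^2N)\,\ell_e/\Delta$, and the expected capacity entering $P$ is $O(\varepsilon^{-1}\log^2N)\,\omega(V)/\beta$. Summing over depths proves (1) and (2). Final clusters are disjoint, and each strongly connected component of $G-P-S$ lies in one of them. This proves (3). □

### 5.2 Levels, Scales and Hubs

Set $E_1=E$. For $i=1,\dots,k$, let $\omega_i(v)$ be the capacity of the arcs of $E_i$ leaving $v$. For each $j=1,\dots,k$, apply Lemma 5.1 with $\omega_i$, $\Delta=B^j$ and $\varepsilon=1/(2kB)$, obtaining $P_{ij},S_{ij},Z_{ij}$. Let $E_{i+1}$ consist of all the sets $P_{ij}$, together with the arcs of $E_i$ whose tails lie in some $Z_{ij}$.

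The *level* of $e$ is the largest $i$ with $e\in E_i$. Its *scale* is one plus the largest $j$ such that $e\in S_{ij}$ for some $i$, or 1 if there is no such $j$. Its *rank* is the pair (level, scale). Pairs are compared coordinatewise.

Lemma 5.1 gives
$$\mathbb E\,c(E_{k+1})\le c(E)/B^k,\qquad \Pr[\mathrm{scale}(e)>k]\le k\rho\ell_e/B^k .$$
For large $c_0$, all ranks thus lie in $\{1,\dots,k\}^2$ with probability at least $1-1/N$. We assume this holds.

Increase the length of each arc by $B^{\mathrm{scale}(e)}$. The expected increase is at most $B+k^2B\rho\ell_e=\tilde O(\ell_e)$. By Markov's inequality, with probability at least $9/10$ the solution of Lemma 4.2 still has usage $\tilde O(1)$. We assume this too, and call its placement $\pi^*$.

For each $\tau=(i,j)\in\{1,\dots,k\}^2$, create a *hub* for each strongly connected component of the subgraph of $G$ with ranks at most $\tau$. For each arc $e$ of level $i$ and scale at most $j$, join the tail of $e$ to the hub of its component by two opposite *spokes*. They have capacity $c_e$, length $B^j$ and rank $\tau$. Call the resulting network $G^+$. Usage is defined in $G^+$ as in $G$.

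A *$\tau$-cell* is a strongly connected component of the subgraph of $G^+$ with ranks at most $\tau$. Spokes create no new connectivity among nodes of $V$. So a cell that meets $V$ contains exactly one of the components above, and we assign it that component's hub. Any other cell is a single node, which we regard as its own hub. If $\tau$ has a zero coordinate, every node is a cell and is its own hub.

The *type* of a trip is the coordinatewise maximum of its ranks, or $(0,0)$ for a trivial trip. A trip of type at most $\tau$ lies in one $\tau$-cell.

**LEMMA 5.2.**

*(a) A routing in $G^+$ between nodes of $V$, with usage at most $\Lambda$, can be converted in polynomial time to a routing in $G$ with usage $\tilde O(\Lambda)$.*

*(b) Take weighted nontrivial trips in $G^+$ of total congestion at most $\Lambda$. For each trip, of type $(i,j')$ say, choose $j$ with $j'\le j\le k$. Each trip can be extended to visit the hub of its $(i,j)$-cell. This adds length $2B^j$ to the trip, and adds $O(k\Lambda)$ congestion in total.*

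PROOF. (a) Arcs of rank at most $(i,j)$ avoid $P_{ij}\cup S_{ij}$, and tails of level-$i$ arcs avoid $Z_{ij}$. So the passages through hubs created for $(i,j)$ form a demand as in Lemma 5.1(3), scaled by at most $2\Lambda$. Reroute them using that lemma. Each passage had length $2B^j$, so total length does not increase. Sum the congestion over the $k^2$ pairs.

(b) The trip uses an arc of level $i$. This is either an arc $e$ of $G$ or a spoke created for such an arc $e$. In both cases the trip visits the tail of $e$, and $e$ has scale at most $j$. Add the two spokes created for $e$ and $(i,j)$. The weight added to each is at most the previous load on $e$ and its at most $2k$ spokes. □

If $j=j'$, the extension at most triples the trip's length, because every arc of scale $j$ has length at least $B^j$.

## 6. TWO SHALLOW STRUCTURES

### 6.1 The Traffic Forest

For a weighted graph and a vertex set $X$, write $\partial(X)$ for the weight of the edges leaving $X$.

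**LEMMA 6.1.** *Let $R_0$ be a rooted tree with $n_0\le 2N$ vertices and integer edge weights $d_e\in[1,N]$. We can compute a tree $R$ of depth at most $k$ on the same vertices such that:*

- *each edge of $R$ has weight $\partial_{R_0}(X)$, where $X$ is the set of vertices below it in $R$;*
- *routing these weights in $R_0$ causes congestion at most $5Bk$.*

PROOF. We build edge sets $\emptyset=C_0\subseteq C_1\subseteq\dots\subseteq C_k$. For an edge $e$, consider the vertices reachable downward from its lower end without crossing $C_i$. Let $m_i(e)$ be $B^i/n_0$ times their number, plus the weight of the $C_i$-edges hanging down from them.

Obtain $C_i$ from $C_{i-1}$ by scanning bottom-up and adding $e$ whenever $m_i(e)>2d_e$. Thus $m_i(e)\le2d_e$ for all $e\notin C_i$, including when $i=0$. Since $B^k/n_0>2N$, the set $C_k$ contains every edge.

Suppose the edge above $v$ is added at stage $i$. Let $X_v$ be the component of $v$ in $R_0-C_i$. In $R$, attach $v$ to the top of its component in $R_0-C_{i-1}$, with weight $\partial_{R_0}(X_v)$. The subtree of $v$ in $R$ is exactly $X_v$, and the depth is at most $k$.

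Edges created at stage $i$ are routed inside components of $R_0-C_{i-1}$. Fix $e\notin C_{i-1}$. Within its component, let $n_e$ count the vertices below $e$, and let $s$ be the weight of the newly added edges at or below $e$. Let $o$ be the weight of the $C_{i-1}$-edges hanging from those vertices. Summing the rule for adding edges gives $2s\le B^in_e/n_0+s+o$. Hence $s\le B\,m_{i-1}(e)\le2Bd_e$. The load on $e$ from this stage is at most $2s+o\le5Bd_e$. □

**LEMMA 6.2.** *We can compute a rooted forest $R$ of depth at most $k$, containing the users among its vertices, with positive integer weights $d_e\le N^{O(1)}$, such that:*

1. *Routing the demands in $R$ loads each edge $e$ by at most $d_e$ in each direction.*
2. *There is an extension of $\pi^*$ mapping all vertices of $R$ to $G^+$, and a connection of value $d_e$ between the ends of each edge $e$, with total usage $\tilde O(1)$.*

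PROOF. View the symmetric demands as an undirected graph on $U$ with capacities $d_{uv}$. Apply the theorem of Harrelson, Hildrum and Rao [15] to each component. In polynomial time, it gives a hierarchical partition of depth $O(\log N)$, ending in singletons, with the following property. View the hierarchy as a tree, with capacity $\partial(X)$ on the edge above cluster $X$. Then every demand between leaves that is routable in this tree is routable in the graph with polylogarithmic congestion.

Call the resulting forest $R_0$. It satisfies (1). We prove (2) for $R_0$. Applying Lemma 6.1 to each tree then preserves both properties.

For a non-singleton cluster $X$ and $u\in X$, let $w_X(u)$ be the demand from $u$ to users outside the child of $X$ that contains $u$. Put $\mu_X=w_X/w_X(X)$. Give each ordered pair $(u,v)\in X^2$ the auxiliary demand $w_X(u)\mu_X(v)$.

This loads the edge above a cluster $Y$ only if $Y\subsetneq X$, and then by at most $2w_X(Y)\le2\partial(Y)$. All auxiliary demands together thus cause congestion $O(\log N)$ in $R_0$. Route them in the demand graph, and then replace its edges by their connections under $\pi^*$. We obtain connections for all auxiliary demands, with total usage $\tilde O(1)$.

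Fix $X$, and pick one of its trips at random in proportion to weight. Its two users are independent with law $\mu_X$. Some type $\tau$ has probability at least $1/(k^2+1)$. Let $p_K$ be the probability that the trip has type $\tau$ and lies in the $\tau$-cell $K$. Then $p_K\le\mu_X(K)^2$, where $\mu_X(K)$ is the mass of the users placed in $K$. Therefore
$$\sum_Kp_K\le\max_K\sqrt{p_K},$$
and some cell has $p:=p_K\ge(k^2+1)^{-2}$. Call its type-$\tau$ trips *good*, and place $X$ at its hub.

Let $\nu(v)\le\mu_X(v)$ be the probability that the trip is good and its first user is $v$. Connect each $u$ to each $v$ with value $w_X(u)\nu(v)/p$. This needs at most $1/p$ times their auxiliary connection. Continue from $v$ to the hub using $1/p$ times its good trips, extended by Lemma 5.2(b) with $j=j'$. Trivial good trips need no extension. Now each $u\in X$ has a connection of value $w_X(u)$ to the location of $X$. The total usage, over all $X$, is $\tilde O(1)$.

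Finally, let $Y$ be a child of $X$. For each $u\in Y$, connect $Y$ to $X$ through $u$, with value equal to the demand from $u$ to $U\setminus Y$. This value is at most $w_X(u)$, and at most $w_Y(u)$ unless $Y=\{u\}$. These values sum to $\partial(Y)$, and each connection is used at most twice. □

### 6.2 The Hub Tree

A *staircase* is a sequence of pairs that starts at $(k,k)$ and lowers one coordinate by one at each step. It stops no later than the first zero coordinate.

The tree $T$ has a node for each staircase, ending at $\tau$ say, and each $\tau$-cell. The children of this node extend the staircase by one step and select a subcell. Add a root above the $(k,k)$-cells. Write $z(t)$ for the hub of the cell of $t$. A leaf has a zero coordinate, so it represents the single location $z(t)$. The tree has $2^{O(k)}N^{O(1)}=N^{O(1)}$ nodes.

We next reduce the degree to $O(B)$. At a node with $s$ leaves below it, keep the children having more than $s/B$ leaves. Pack the other children into $O(B)$ groups of at most $s/B$ leaves each. Insert a node above each group and recurse. Each inserted node divides the leaf count by at least $B$, so the final depth is $h=O(k)$. The root and the inserted nodes get arbitrary hubs. We regard every node as being below itself.

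A *tree solution* consists of:

- a leaf $\lambda(v)$ for each vertex $v$ of $R$, with $z(\lambda(u))\in L_u$ for users;
- for each edge $e=vv'$ of $R$, a common ancestor $t_e$ of $\lambda(v)$ and $\lambda(v')$;
- a connection $g_e$ of value $d_e$, all of whose trips visit $z(\lambda(v))$, $z(\lambda(v'))$ and $z(t_e)$.

We use one elementary fact about cuts in a rooted tree. If $F$ is a minimum-weight edge set separating the root from some vertices, then
$$\text{the edges of $F$ at or below any edge $e$ weigh at most $d_e$.}\tag{1}$$
Otherwise we could replace them by $e$.

**LEMMA 6.3.** *Some tree solution has usage $\tilde O(1)$.*

PROOF. Start from Lemma 6.2(2). Give each edge whose ends coincide the trivial connection. For every other edge, keep only trips of its most common type and rescale them, losing a factor $k^2$. Each edge of $R$ now has a type.

We recursively process pairs $(Q,t)$. Here $Q$ is a connected subtree of $R$ with top $w$, and $t$ is a staircase node ending at $(i,j)$. All edges of $Q$ have type at most $(i,j)$, and all its vertices are located in the cell of $t$. Initially $Q$ is a whole tree of $R$ and $(i,j)=(k,k)$. If $t$ is a leaf, give all of $Q$ the label $t$, and set $t_e=t$ for its edges.

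Otherwise, let $A_1$ be the edges of $Q$ whose type has first coordinate $i$, and $A_2$ those whose type has second coordinate $j$. Let $\kappa_s$ be the minimum weight of a cut in $Q$ separating $w$ from the lower ends of $A_s$. Choose the $s$ with smaller $\kappa_s$, and a corresponding minimum cut $F$.

The top component of $Q-F$ has no edge of $A_s$. Recurse on it with coordinate $s$ lowered, in the subcell containing $w$. Recurse on every other component with $t$ itself. Set $t_e=t$ for $e\in F$.

It remains to connect each $e\in F$ to $z(t)$ with value $d_e$. First send these amounts up to $w$. By (1), this reuses each connection of $Q$ at most once. Since $d(F)\le\kappa_1$, max-flow min-cut lets us send them from $w$ down to edges of $A_1$, again reusing each connection at most once. On the last edge, extend the trips to $z(t)$ by Lemma 5.2(b).

The extensions have total length $2B^jd(F)$. Since $d(F)\le\kappa_2\le d(A_2)$, this is at most twice the length of the connections of $A_2$.

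Every recursive call lowers a coordinate or moves the top vertex down. So each edge of $R$ belongs to $O(k)$ processed subtrees. The total additional usage, including that of the spokes, is therefore $\tilde O(1)$. □

## 7. ROUNDING

**THEOREM 7.1.** *Given $\Lambda$ such that some tree solution has usage at most $\Lambda$, we can find in polynomial time, with probability at least $1-1/N$, a placement of $R$ in $G^+$ that respects the lists, and connections of value $d_e$ for its edges, with usage $\tilde O(\Lambda)$.*

The algorithm moves down $T$ and cuts edges of $R$ whose ends are likely to separate. The two sides of a cut edge then continue independently, and must later be reconnected. We first show how to pay for this.

### 7.1 Paying for Cut Edges

Fix a tree solution. Let $R_w$ be the subtree of $R$ rooted at $w$. Let $b[v]$ be the usage of the placement of $v$ plus that of the connections to its children. Write $b[R_w]=\sum_{v\in R_w}b[v]$.

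If $\lambda(w)$ is below $t$, let $F(w,t)$ be a minimum cut in $R_w$ separating $w$ from all vertices whose labels are not below $t$. Break ties using one fixed lexicographic order on edge sets. If the path from $w$ to a descendant $w'$ avoids $F(w,t)$, then $\lambda(w')$ is below $t$, and an exchange argument gives
$$F(w',t)=F(w,t)\cap E(R_{w'}).\tag{2}$$

Let $\mathcal P(w,q)$ be the polytope of nonnegative vectors $p$ on $E(R_w)$ with total at most $q$, whose total at or below each edge $e$ is at most $d_e$.

Suppose $t$ is internal and $\lambda(w)$ is below its child $t'$. Put $\kappa=d(F(w,t'))$. Let $q$ be $\kappa$ rounded up to a power of two, with $q=0$ if $\kappa=0$. Since $d(F(w,t))\le\kappa$, fact (1) shows that the weight vectors of both $F(w,t)$ and $F(w,t')$ lie in $\mathcal P(w,q)$.

**LEMMA 7.2.** *If $q>0$, there is a proper ancestor $t^*$ of $t'$, and a unit connection $\gamma_v$ from the location of each $v\in R_w$ to $z(t^*)$, such that for every $p\in\mathcal P(w,q)$,*
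$$\sum_ep_e\sum_{v\in e}\mathrm{usage}(\gamma_v)\le6h\,b[R_w].$$

PROOF. Send $\kappa$ units in $R_w$ from $w$ to vertices with labels not below $t'$, stopping each path at the first such vertex. The last edge $e$ of each path has $t_e$ strictly above $t'$. Some ancestor $t^*$ thus accounts for at least $\kappa/h$ units. Concatenating the connections along these paths gives a unit connection from $w$ to $z(t^*)$ with usage at most $(h/\kappa)\,b[R_w]$.

Let $\gamma_v$ follow the unit connections $g_e/d_e$ up to $w$, and then this connection. In the weighted sum, $g_e/d_e$ has coefficient at most $2d_e$. The final connection has coefficient at most $2q\le4\kappa$. The total is at most $(2+4h)\,b[R_w]$. □

Fix such choices for every $(w,t)$, taking $t^*=t$ when $q=0$. The inequality holds for *every* $p$ in the polytope. It can therefore pay for cuts suggested by other solutions with the same $t^*$ and $q$.

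### 7.2 The Linear Program

A *query* is a triple $(w^\circ,w,t)$, where $w$ is $w^\circ$ or a descendant of it. We call $w$ the *anchor*. A tree solution with $\lambda(w^\circ)$ below $t$ gives the *answer* $(t',t^*,q)$ defined above for $(w,t)$, provided the path from $w^\circ$ to $w$ avoids $F(w^\circ,t)$. Otherwise it gives no answer. Each query has at most $J=O(Bh\log N)$ possible answers.

A *history* is a sequence of *steps*, each a query with an answer. The first query is $(r,r,t_0)$, where $r$ is a root of $R$ and $t_0$ is the root of $T$. After query $(w^\circ,w,t)$ with answer $(t',t^*,q)$, the available queries are:

- $(w,w,t')$, if $t'$ is not a leaf;
- $(w,w',t)$, for each proper descendant $w'$ of $w$.

A history has at most $M=k+h$ steps. It is determined by its last anchor and, for each step, the anchor's depth and the index of the answer. There are thus $|V(R)|\,((k+1)J)^{O(M)}=N^{O(1)}$ histories.

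For each history $\sigma$ we have a nonnegative vector of variables $X^\sigma$. If a tree solution gives all the answers in $\sigma$, the intended values are as follows, with undefined quantities set to zero. Otherwise the intended vector is zero.

| Variable | Intended value |
|---|---|
| $m$ | $1$ |
| $x[v,\lambda]$ | indicator that $v$ has label $\lambda$ |
| $b[v]$ | the usage vector of Section 7.1 |
| $y[w,t,e]$ | indicator that $e\in F(w,t)$ |
| $\gamma[w,t,v,\lambda]$ | $\gamma_v$ for $(w,t)$, if $v$ has label $\lambda$ |

Write $y[w,t,w\leadsto v]$ for the sum of $y[w,t,e]$ along the path from $w$ to $v$. Write $a(v,z)$ for the usage of placing $v$ at $z$, which is zero for non-users. The constraints are the following, with (C3)–(C5) imposed on each $X^\sigma$.

**(C1)** For the empty history, $m=1$ and all $y[r,t_0,e]=0$.

**(C2)** For each query $(w^\circ,w,t)$ available after $\sigma$, summing over the histories $\sigma'$ that append an answer to it,
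$$\sum_{\sigma'}X^{\sigma'}\le X^\sigma,\qquad\sum_{\sigma'}m^{\sigma'}\ge m^\sigma-y^\sigma[w^\circ,t,w^\circ\leadsto w].$$

**(C3)** For users, $x[u,\lambda]=0$ unless $z(\lambda)\in L_u$. Also,
$$\sum_\lambda x[v,\lambda]\,a(v,z(\lambda))\le b[v],\qquad\sum_vb[v]\le\Lambda m .$$

**(C4)** Suppose the last step is $(w^\circ,w,t)$ with answer $(t',t^*,q)$. Then:

- $y[w,t,e]=y[w^\circ,t,e]$ for all edges $e$ of $R_w$;
- the vectors $(d_e\,y[w,t,e])_e$ and $(d_e\,y[w,t',e])_e$ lie in $m\,\mathcal P(w,q)$;
- $\sum_{\lambda\text{ below }t'}x[v,\lambda]\ge m-y[w,t',w\leadsto v]$ for all $v\in R_w$.

**(C5)** For *every* step $(w^\circ,w,t)$ of $\sigma$ whose answer $(t',t^*,q)$ has $q>0$, and every $v\in R_w$, the variable $\gamma[w,t,v,\lambda]$ is a connection of value $x[v,\lambda]$ between $z(\lambda)$ and $z(t^*)$. Moreover, for all $p\in\mathcal P(w,q)$,
$$\sum_ep_e\sum_{v\in e}\sum_\lambda\mathrm{usage}(\gamma[w,t,v,\lambda])\le6h\,b[R_w].$$

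By Section 7.1, the intended values are feasible. The last family can be separated by linear optimization over $\mathcal P(w,q)$. We can therefore find a feasible point in polynomial time. For $m^\sigma>0$, write $\bar X^\sigma=X^\sigma/m^\sigma$.

### 7.3 The Rounding Procedure

Put $\delta=1/(4JM)$ and $\eta=\delta/(4kM)$. A *call* consists of a history $\sigma$, an available query $(w^\circ,w,t)$, and a connected subtree $Q$ with top $w$. Start with one call for each tree of $R$. Each call uses fresh randomness and does the following.

- **Sample.** Among answers with $m^{\sigma'}\ge\delta m^\sigma$, choose one with probability proportional to $m^{\sigma'}$. Call it $(t',t^*,q)$.
- **Cut.** Cut each edge $e$ of $Q$ for which $\bar y^{\sigma'}[w,t,e]>\eta$ or $\bar y^{\sigma'}[w,t',e]>\eta$.
- **Recurse with history $\sigma'$.** Each component with top $w'\ne w$ gets the query $(w,w',t)$. The component of $w$ gets the query $(w,w,t')$, unless $t'$ is a leaf. In that case it is *finished*, and all its vertices are placed at $z(t')$.

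**LEMMA 7.3.** *Every call has an answer to sample, and each retained answer has probability at least $\delta$. Conditional on any point of the process with history $\sigma$, follow the calls containing a fixed vertex. At any later stopping point, the expected value of $\bar X$ is at most $2\bar X^\sigma$.*

PROOF. We maintain two invariants:
$$\bar y^\sigma[w^\circ,t,e]\le\eta\ \text{ for } e\in E(Q),\qquad\bar y^\sigma[w^\circ,t,w^\circ\leadsto w]\le k\eta/\delta .$$
They hold initially by (C1).

By (C2), the answers have total mass at least $(1-\frac1{4M})m^\sigma$, and at most $m^\sigma$. Discarding the light answers loses at most $J\delta m^\sigma=m^\sigma/(4M)$. So sampling is possible, and retained answers have probability at least $\delta$. Furthermore,
$$\mathbb E\,\bar X^{\sigma'}\le\Big(1-\frac1{2M}\Big)^{-1}\bar X^\sigma,\qquad\bar X^{\sigma'}\le\bar X^\sigma/\delta .$$
Over at most $M$ steps, the first inequality loses a factor of at most 2.

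The cutting rule gives the first invariant in every new call. By (C4) and the second inequality, $\bar y^{\sigma'}[w,t,e]\le\eta/\delta$ throughout $Q$. Paths have at most $k$ edges, so the second invariant follows. □

Suppose $v$ finishes at leaf $\lambda$ with history $\sigma$. By (C4),
$$\bar x^\sigma[v,\lambda]\ge1-k\eta\ge1/2 .$$
So its list is respected, and its placement has usage at most $2\bar b^\sigma[v]$.

The ends of an edge that is never cut finish together. Suppose instead that $e$ is cut in a step $(w^\circ,w,t)$ with answer $(t',t^*,q)$. Then $q>0$ by (C4), and the final histories of both ends contain this step. Connect each end $v$ to $z(t^*)$ using
$$d_e\,\gamma^\sigma[w,t,v,\lambda]\,/\,x^\sigma[v,\lambda],$$
where $\sigma$ and $\lambda$ are its own final history and leaf. The two connections concatenate to serve $e$. We *charge* each vertex for its placement and for its halves of these connections.

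### 7.4 Bounding the Usage

Fix one coordinate of usage.

**LEMMA 7.4.** *For some $\Gamma=\tilde O(\Lambda)$, the conditional expected charge to the vertices of any call is at most $\Gamma$. The same holds for any finished component, and for the whole process.*

PROOF. Consider the edges cut in one step with anchor $w$. By (C4), their weight vector is dominated by $1/\eta$ times the sum of two points of $\mathcal P(w,q)$. Hence, for every history $\sigma$ containing this step, (C5) gives
$$\sum_{e\text{ cut}}d_e\sum_{v\in e}\sum_\lambda\mathrm{usage}(\bar\gamma^\sigma[w,t,v,\lambda])\le\frac{12h}\eta\,\bar b^\sigma[R_w].$$
Dividing by $\bar x\ge1/2$ loses a factor of 2, and Lemma 7.3 loses another. So, given current history $\sigma$, the expected charge for these edges to the vertices sharing that history is at most
$$(48h/\eta)\,\bar b^\sigma[R_w].\tag{3}$$

Now fix a call or finished component with history $\sigma$. There are three kinds of charges.

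*Placements* contribute at most $4\Lambda$ in expectation, by Lemma 7.3 and (C3).

*Edges cut earlier* come from at most $M$ steps of $\sigma$. By (3) and (C3), they contribute at most $48hM\Lambda/\eta$.

*Edges cut now or later* are grouped by the anchor $w'$ of the step and by its position in the history. Each such pair identifies at most one call. Apply (3) just after that call samples, and then Lemma 7.3 along the calls containing $w'$. The pair contributes at most $(96h/\eta)\,\bar b^\sigma[R_{w'}]$ in expectation. There are $M$ positions, and
$$\sum_{w'}\bar b^\sigma[R_{w'}]\le(k+1)\Lambda .$$

The three bounds sum to $\tilde O(\Lambda)$. For the whole process, use the empty history. □

PROOF OF THEOREM 7.1. Measure charges in units of $\Gamma/\delta$. Every sampled answer has probability at least $\delta$. So the expected charge of a call is at most 1 even after conditioning on its answer.

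Let $\theta=1/(M+1)$, $\theta_0=e^\theta-1$ and $\theta_{s+1}=e^{\theta_s}-1$. We claim that the charge $Y$ of a call with at most $s$ steps remaining satisfies
$$\mathbb E\,e^{\theta Y}\le1+\theta_s\,\mathbb EY .$$

For a finished component, take $s=0$. Its charge is a constant in $[0,1]$, so the claim follows from convexity. For a call with at most $s+1$ steps remaining, condition on its answer. The resulting components evolve independently, and their expected charges sum to some $\mu\le1$. By induction, the conditional moment is at most $e^{\theta_s\mu}\le1+\theta_{s+1}\mu$. Averaging over the answer proves the claim.

The inequality $1/(e^x-1)\ge1/x-1/2$ gives $1/\theta_M\ge(M+1)/2\ge1$. The initial calls are independent, so the total charge satisfies $\mathbb E\,e^{\theta Y}\le e$. There are $N^{O(1)}$ coordinates. By Markov's inequality and a union bound, with probability at least $1-1/N$ all of them are $O(M\log N)\,\Gamma/\delta=\tilde O(\Lambda)$. □

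PROOF OF THEOREM 4.1. Build $G^+$, $R$ and $T$. The two events assumed in Section 5.2 hold with probability at least $9/10-1/N$. Lemma 6.3 then provides an explicit $\Lambda=\tilde O(1)$ for Theorem 7.1.

Serve each demand by concatenating the resulting connections along its path in $R$. By Lemma 6.2(1), this does not increase usage. All users are placed in $V$, so Lemma 5.2(a) converts the routing to one in $G$ with usage $\tilde O(1)$. Lemma 4.2 completes the proof. The overall success probability is at least $9/10-2/N\ge1/2$. □

## 8. RELATED WORK

### 8.1 Placement

Bansal, Lee, Nagarajan and Zafer [3] study cost and congestion when a workload is mapped to a network. For workloads that are trees of depth $d$, they obtain an $O(d^2\log(nd))$ approximation in time $n^{O(d)}$. They also treat complete-graph workloads. Conditioning a linear program along root paths, and analyzing the resulting branching process, are ideas we take from that line of work and from group Steiner tree rounding [9]. Our additions are the short histories and Lemma 7.2, which pays for the information they omit.

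Rost and Schmid give approximations parameterized by the width of the request graph [20]. They also prove inapproximability results of the same kind as Theorem 3.1 [21].

With linear costs in undirected networks, TE with migration is metric labeling with lists. Kleinberg and Tardos gave a polylogarithmic approximation for it [16], and Chuzhoy and Naor ruled out constant factors unless P = NP [7]. Capacities on labels were studied in [2].

### 8.2 Network Hierarchies

Our traffic forest starts from the decomposition trees of Räcke [19], in the constructive form of [15]. We apply them only to the traffic.

Section 5 adapts known ideas. Edge levels come from expander hierarchies [18], and random scales from probabilistic metric decompositions [4, 5]. Length-constrained expanders were introduced in [13], and stars serve as virtual routers in [10]. Directed and node-capacitated versions appear in [12], and [11] builds a hierarchy that serves all length scales. Symmetric demands in digraphs were exploited by Chekuri and Ene [6]. These works do not address placement. The step we add is Lemma 6.3, which merges levels and scales into one tree of placement decisions.

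## 9. CONCLUSIONS AND FUTURE WORK

For splittable, polynomially bounded traffic, TLU with migration can be optimized up to a polylogarithmic factor in traffic volume and placement budgets. This holds for convex costs on links and routers, whenever the traffic is symmetric or the network is undirected. Under standard complexity assumptions, no comparable guarantee exists for asymmetric traffic in directed networks, or for SoT.

The exponents in our guarantee and running time are large, and we make no claim of practical efficiency. Reducing them is a natural next step. We also leave open demands of exponential range, single-path routing, and multi-homed users.
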